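# CONVEXITY IS THE OBSTRUCTION: A TOPOLOGICAL LIMIT ON ENDPOINT SELECTION IN FLOW MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow matching can select a wrong generator from a class that contains a correct one. Is there always a repair that keeps training convex in the velocity field? We prove that there is not. We construct a two-parameter family of targets in $\mathbb R^d$, each generated exactly by a fixed linear skip plus a one-hidden-layer ReLU velocity with a dimension-free Lipschitz constant. Consider a compact convex class of fields whose samplers are $K$-Lipschitz, with $K\le e^{cd}$. Every convex objective that depends continuously on the target has, for some member of the family, a population minimizer with Wasserstein error at least $c\min\{\sqrt d,d/K\}$. Target samples have norm of order $\sqrt d$, and the rate is sharp. The objective may use arbitrary couplings, label-dependent weights or moment equations, and may be tailored to the family. If it is invariant under $x\mapsto-x$, continuity is unnecessary and one explicit target suffices. In particular, ordinary flow matching fails over all sufficiently large Lipschitz-constrained ReLU networks, at any depth. The cause is topological: an accurate Lipschitz generator determines a branch of a square root, and a convex objective would choose that branch continuously on a disc.

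## 1 INTRODUCTION

Flow matching trades a nonlinear requirement on the end of a flow for a loss that is convex in the velocity (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). In a restricted class, this trade can go wrong.

Anonymous (2026) exhibit a one-parameter class of linear fields that contains a correct generator, yet in which conditional flow matching (CFM) misses it under every positive weight measurable from time and state. They repair their example with an endpoint-derived moment equation, and also with a label-dependent weight. Both repairs are again convex problems. They leave open whether neural population minimizers fail, and how endpoint-valid selection could be achieved at scale.

The failure might therefore be an artifact of a thin class or a poor loss. A rich class, with a better coupling, path, weight or instrument, might always find a correct generator when one is available. We show that convexity itself prevents this.

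There are three main results.

1. **No convex repair.** On one family of exactly reachable targets, every convex objective that is continuous in the target, or invariant under $x\mapsto-x$, has an incorrect population minimizer (Theorem 1). The correct fields have Lipschitz budget $O(1)$, and the exclusion persists up to budget $cd$. For CFM over large ReLU networks, every minimizer fails (Corollary 2).
2. **The exact price.** The best worst-case error of a continuous choice of $K$-Lipschitz generators is $\Theta(\min\{\sqrt d,d/K\})$. The same rate governs odd generators of one symmetric target (Theorem 3).
3. **What escapes.** With exact integration, a convex objective reaches small relative error at budget $\frac12\log d+O(\log\log d)$ (Proposition 5). Two convex fits and one discrete choice between them are exact at budget $O(1)$.

**Reference velocities and representable targets.** Two other kinds of lower bound are known. The first concerns a prescribed path. Montanari & Vu (2025) show, under a computational conjecture, that near-optimal efficient denoisers can sample incorrectly. Dogariu & Bruna (2026) show that the denoising drift of a target generated by a narrow residual network can require very large shallow networks. These results leave room for a different path or loss. The second kind shows that no generator with a small Lipschitz constant represents a strongly multimodal target (Salmona et al., 2022; Tam et al., 2026). Our targets are represented exactly with a bounded constant, and our bound holds for all paths and convex losses at once. Appendix E credits the tools used in the proof.

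## 2 A reachable family with a hidden sign

Throughout, $c,C>0$ are absolute constants, $n$ exceeds an absolute constant, and $d=10n+2$. Write $\gamma_D$ for the standard Gaussian on $\mathbb R^D$. Complex spaces are regarded as real Euclidean spaces. A point of $\mathbb R^d$ is
$$x=(\xi,\zeta,y)\in\mathbb C^n\times\mathbb C\times\mathbb R^{8n},$$
and $P$ projects onto $(\xi,\zeta)$. The coordinate $\zeta$ is used only in the upper bounds.

**Targets.** Put $\Delta(a,a')=\min\{|a-a'|,|a+a'|\}$. Lemma 6 gives a bias-free, one-hidden-layer ReLU network $G:\mathbb C^n\to\mathbb R^{8n}$ with $32n$ units such that
$$G(ia)=-G(a),\qquad 600\,\Delta(a,a')\le|G(a)-G(a')|\le C_0\,\Delta(a,a'),\tag{1}$$
where $C_0$ is absolute. Thus $G$ forgets one global sign and preserves everything else.

Let $b=(100,\dots,100)\in\mathbb C^n$. For $z$ in the closed unit disc $\mathbb D\subset\mathbb C$, define
$$p_z=\operatorname{Law}\big(0,\,0,\,y+G(\xi+\sqrt z\,b)\big),\qquad(\xi,\zeta,y)\sim\gamma_d.\tag{2}$$
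Both square roots give the same law, because $G$ is even and $\xi$ is symmetric. The law $p_0$ is centrally symmetric, because $i\xi$ has the law of $\xi$. Every $p_z$ has second moment of order $d$.

**Fields and samplers.** We use fields
$$v(t,x)=-\frac{Px}{1-t}+w(t,x).\tag{3}$$
The fixed skip is the exact straight-line CFM velocity in the coordinates where the targets vanish. Let $\mathcal V_{L,B}$ contain all such fields with
$$|w(t,x)-w(t,x')|\le L|x-x'|,\quad|w(t,x)-w(t',x)|\le B(1+|x|)|t-t'|,\quad|w(0,0)|\le B.$$
This class is convex, and it is compact under locally uniform convergence of $w$. We call $L$ the *budget*. The finite number $B$ only provides compactness, and no error bound depends on it.

The sampler $S_v$ is either the exact time-one flow or $N$ uniform Euler steps. It generates $q^v=(S_v)_\#\gamma_d$ and is $K$-Lipschitz, where
$$K=e^L\ \text{ (exact ODE)},\qquad K=(1+L/N)^N\ \text{ (Euler-}N\text{)}.\tag{4}$$

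**Every target is reachable.** For $r^2=z$, take the *teacher*
$$w_r(t,x)=\big(0,\,0,\,\beta\,G(\xi+(1-t)rb)\big),\tag{5}$$
with $\beta=2$ for the ODE and $\beta=2N/(N+1)$ for Euler-$N$. Both samplers give $\xi_t=(1-t)\xi$. By homogeneity, the $y$-velocity is $\beta(1-t)G(\xi+rb)$, which accumulates to $G(\xi+rb)$. The endpoint law is therefore exactly $p_z$. All teachers lie in $\mathcal V_{L,B}$ once $L\ge2C_0$ and $B\ge200C_0\sqrt n$.

At $z=0$, both $w_0$ and $-w_0$ are correct, while their midpoint generates only noise. So the correct set is not convex. This alone proves little, since an objective could prefer one teacher or some unrelated correct field. The difficulty is to exclude all of these choices together.

## 3 Why every convex objective fails

Let $\mathcal V\subseteq\mathcal V_{L,B}$ be nonempty, closed and convex. A *convex objective* is a family of finite, convex, lower semicontinuous functions $R_z:\mathcal V\to\mathbb R$, indexed by $z\in\mathbb D$. It may depend on $G$, the class and the sampler. We need either one of two properties.

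- **(C)** Continuity in the target: $\sup_{v\in\mathcal V}|R_{z'}(v)-R_z(v)|\to0$ as $z'\to z$, for every $z$.
- **(S)** Sign symmetry: $\mathcal V$ and $R_0$ are invariant under $v\mapsto v^-$, where $v^-(t,x)=-v(t,-x)$.

Write $\mathcal E(K)=\min\{\sqrt d,\,d/K\}$.

**Theorem 1** (A reachable family with no convex repair)**.** *Suppose the constant in (4) satisfies $K\le e^{cd}$, and let a convex objective satisfy (C) or (S). Then for some $z\in\mathbb D$, some minimizer $v$ of $R_z$ satisfies*
$$W_2(q^v,p_z)>c\,\mathcal E(K).\tag{6}$$
*Under (S), one can take $z=0$. If $R_z$ is strictly convex, there is $\eta>0$ such that (6) holds for every $v$ with $R_z(v)\le\min R_z+\eta$.*

For the exact ODE, a strictly convex objective thus excludes the whole correct set at every budget $L\le cd$. The error is a constant fraction of the sample norm when $L\le\frac12\log d$. For Euler-$N$, the latter range extends to $L\le N(d^{1/(2N)}-1)$.

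*Proof mechanism.* Under (C), convexity lets us blend minimizers for nearby targets into a continuous family of near-minimizers. Under (S), it lets us average a minimizer with its reflection, producing an odd sampler. Theorem 3 shows that neither kind of generator can be accurate. Appendix C gives the details.

**Sample averages are automatically continuous.** Suppose
$$R_z(v)=\mathbb E\,\mathcal L(v;Y_1,\dots,Y_k,\omega),\qquad\sup_z\mathbb E\sup_v|\mathcal L|^2<\infty.\tag{7}$$
Here the $Y_j\sim p_z$ are independent, $\omega$ is independent auxiliary randomness with a fixed law, and $\mathcal L$ is convex and continuous in $v$. Then (C) holds, even if $\mathcal L$ is merely measurable in the data (Appendix C).

For straight-line CFM, put $X_t=(1-t)X_0+tY$ and $U=Y-X_0$. The loss is
$$\big(v(t,X_t)-U\big)^{T}W\big(v(t,X_t)-U\big).\tag{8}$$
The skip cancels $PU$, so (7) covers every bounded positive-semidefinite weight, including label-dependent weights. It also covers every minibatch coupling, such as minibatch optimal transport (Tong et al., 2024). Other paths, convex losses and any number of evaluations of $v$ are allowed under the same moment bound. Squared moment equations with fixed instruments also satisfy (C).

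Exact and entropic optimal couplings are not sample averages. By uniqueness, they inherit the symmetry of $\gamma_d$ and $p_0$, so they give (S) for even weights. All objectives satisfying (S) fail at the same target.

**Neural population minimizers.** Let $\mathcal N_m\subset\mathcal V_{L,B}$ consist of the fields whose $w$ is a ReLU network in $(t,x)$ with at most $m$ units. The number of hidden layers may be unrestricted or bounded by any fixed positive integer.

**Corollary 2** (Larger networks do not help)**.** *Let $2C_0\le L\le cd$ and $B\ge200C_0\sqrt n$. Use (8) with independent endpoints, uniform time and a bounded measurable positive-definite weight $W(t,X_0,Y)$. There are $z$, $m_0$ and $\eta>0$ such that, for every $m\ge m_0$:*

- *$\mathcal N_m$ contains an exact generator of $p_z$;*
- *every field in $\mathcal N_m$ with risk at most $\inf_{\mathcal N_m}R_z+\eta$ satisfies (6).*

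*For unweighted CFM, one can take $z=0$.*

## 4 The exact price of choosing continuously

The underlying statement concerns maps alone. It allows a Gaussian source of any dimension, so supplying extra noise does not evade it.

**Theorem 3** (Sharp error of continuous and odd selection)**.** *Let $D\ge1$ and $1\le K\le e^{cd}$.*

*(a) If the maps $T_z:\mathbb R^D\to\mathbb R^d$ are $K$-Lipschitz and $z\mapsto T_z(x)$ is continuous on $\mathbb D$ for every $x$, then $W_2((T_z)_\#\gamma_D,p_z)>c\,\mathcal E(K)$ for some $z$.*

*(b) If $T:\mathbb R^D\to\mathbb R^d$ is odd and $K$-Lipschitz, then $W_2(T_\#\gamma_D,p_0)>c\,\mathcal E(K)$.*

*(c) For $D=d$, there is a family as in (a), with $T_0$ odd, whose error is at most $C\mathcal E(K)$ for every $z$.*

Without continuity or oddness, the error is zero already at $K=C_0+1$.

*Why this rate.* An output near the data determines its latent direction up to sign. If a Lipschitz generator is accurate, it maps an entire random spherical triangle of inputs to such outputs, with high probability. A triangle is simply connected, so the signs can be chosen consistently across most of the source. Each accurate generator therefore has two global orientations.

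A continuous family would carry an orientation across the disc. On the boundary, however, the latent direction follows $\sqrt z\,b$ and reverses after one turn. For an odd generator, negating the input would multiply the oriented direction by a fixed choice of $\pm i$. Negating twice would then multiply it by $-1$.

The generator must therefore make mistakes along a set of codimension two. It needs input distance $\sqrt d/K$ to recover from an output error of size $\sqrt d$. A tube of that radius has Gaussian mass of order $\min\{1,d/K^2\}$, which gives squared error $\mathcal E(K)^2$. Appendix B proves the lower bounds and Appendix D.1 attains them.

Let $\nu$ be the $y$-marginal of $p_0$. It has a smooth positive density and is a $(C_0+1)$-Lipschitz image of a Gaussian.

**Corollary 4** (Canonical transports are exponentially irregular)**.** *Every odd measurable map pushing $\gamma_D$ to $\nu$ is at $L^2(\gamma_D)$-distance at least $c\,\mathcal E(K)$ from every $K$-Lipschitz map, for $1\le K\le e^{cd}$. In particular, its Lipschitz constant exceeds $e^{cd}$.*

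*Proof.* The odd part of a $K$-Lipschitz approximant is $K$-Lipschitz and is no farther from the given map. Pad it with zeros and apply Theorem 3(b). □

The Brenier and Knothe–Rosenblatt maps to $\nu$ are odd by uniqueness. The flow of the exact CFM velocity is odd because that velocity is odd. By contrast, in one dimension the monotone map has the least Lipschitz constant among all generators (Salmona et al., 2022).

## 5 What escapes the obstruction

**Proposition 5** (What a larger budget buys)**.**

*(a) For the exact ODE, $48C_0\le L\le cd$ and $B$ large enough, some strictly convex objective on $\mathcal V_{L,B}$ satisfies both (C) and (S), and its minimizer has error at most $CdLe^{-L}$ for every $z$.*

*(b) Let $p$ be any law on $\mathbb R^d$ with $\mathbb E|Y|^4\le M^4d^2$. Least-squares regression of its Brenier map onto the $K$-Lipschitz maps has $W_2$ error at most $M\sqrt d\,(Md/K)^{1/8}$.*

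For a sufficiently small fixed relative error, Theorem 1 and part (a) locate the necessary budget at $\frac12\log d+O(\log\log d)$. Part (b) shows that, at fixed relative error, no other family with these moment bounds can force $K$ beyond order $d$.

**One discrete choice restores exact selection.** Using the principal root, put
$$r_1(z)=\sqrt{|\operatorname{Re}z|+i\operatorname{Im}z},\qquad r_2(z)=i\,r_1(-z).$$
Both maps are continuous. We have $r_1^2=z$ on the right half-disc and $r_2^2=z$ on the left. Regression onto the teachers $w_{r_1(z)}$ and $w_{r_2(z)}$ therefore gives two convex objectives satisfying (C), one of which is always exact at budget $2C_0$. An endpoint comparison can choose between them.

**The skip is not the cause.** The proof of Theorem 1 is unchanged if the skip is deleted from (3). Exact ODE samplers are then homeomorphisms and cannot reach $p_z$, but they approximate it within $C\sqrt d\,e^{-L}$ (Appendix D.2). The selected field is worse than the best field in the class by a factor of at least $c\min\{e^L,\sqrt d\}$.

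## 6 Discussion

On a convex class with a Lipschitz constraint, an objective cannot be convex in the velocity, continuous in the target and endpoint-valid at once. A valid procedure must somewhere make a nonconvex or discontinuous choice, or else give up the regularity of the generator.

The result is asymptotic, and its constants are large. It concerns population minimizers, so it does not describe finite training, where random initialization can break symmetry. The size $m_0$ in Corollary 2 comes from compactness and is not quantified. Under (C) alone, the bad targets can occupy a small part of the disc. For the exact ODE, the error floor decays exponentially once $L$ exceeds $\frac12\log d$, and Proposition 5 shows that this decay is real.

The rate is sharp for our family. Over all families with $O(1)$-Lipschitz generators, the value of $K$ needed for small relative error lies between orders $\sqrt d$ and $d$. Its exact order remains open.

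## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no experiments, and the proofs have not been formally verified.

## REFERENCES

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In *ICLR*, 2023.

Anonymous. Reachability is not enough: Selection failure and repair in conditional flow matching. Manuscript under double-blind review, 2026.

A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson. Saving phase: Injectivity and stability for phase retrieval. *Applied and Computational Harmonic Analysis*, 37, 2014.

F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177, 1968.

M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

I. Dinur and R. Meshulam. Near coverings and cosystolic expansion. *Archiv der Mathematik*, 118, 2022.

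E. Dogariu and J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13, 2003.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In *ICLR*, 2023.

A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *NeurIPS*, 2022.

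S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3, 1987.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

A. Tong, K. Fatras, N. Malkin, G. Huguet, Y. Zhang, J. Rector-Brooks, G. Wolf, and Y. Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. *Transactions on Machine Learning Research*, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Zhou et al. Rethinking diffusion models with symmetries through canonicalization with applications to molecular graph generation. arXiv:2602.15022, 2026.

## A THE FAMILY AND ITS SAMPLERS

### A.1 A network that forgets one sign

**Lemma 6.** *There is a bias-free, one-hidden-layer ReLU network with $32n$ units satisfying (1).*

*Proof.* Define $g:\mathbb C\to\mathbb R^2$ by
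$$g(s+it)=\Big(|s|-|t|,\ \tfrac12\big(|s+t|-|s-t|\big)\Big).$$
It uses eight ReLU units and satisfies $g(ia)=-g(a)$. It sends $1,\,1+i,\,i,\,-1+i,\,-1$ to $(1,0),(0,1),(-1,0),(0,-1),(1,0)$, and is linear between consecutive rays. Hence it induces a bijection $\mathbb C/\{\pm1\}\to\mathbb R^2$.

Each linear piece and its inverse have Frobenius norm $\sqrt3<2$. Thus $g$ is 2-Lipschitz, and the segment from $g(a)$ to $g(a')$ lifts to a path from $a$ to $\pm a'$ of at most twice its length. Therefore
$$\tfrac12\Delta(a,a')\le|g(a)-g(a')|\le2\Delta(a,a').\tag{9}$$

Put $\epsilon=1/4000$. We claim that some real $4n\times n$ matrix $A$ satisfies
$$\|A\|\le6\sqrt n,\qquad|(Aa)_I|\ge\epsilon\sqrt n\,|a|\quad\text{for all }a\in\mathbb R^n\text{ and }|I|\ge2n.\tag{10}$$
Take independent standard Gaussian entries. The standard bound $\Pr(\|A\|>\sqrt{4n}+\sqrt n+s)\le2e^{-s^2/2}$ (Vershynin, 2018) shows that the first inequality fails with probability at most $2e^{-9n/2}$.

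For a fixed unit $a$ and $|I|=2n$, bounding the Gaussian density by its maximum gives
$$\Pr\big(|(Aa)_I|\le2\epsilon\sqrt n\big)\le(2\epsilon^2n)^n/n!\le(2e\epsilon^2)^n.$$
There are at most $16^n$ sets $I$, and the sphere has an $\epsilon/6$-net of size at most $(13/\epsilon)^n$. The union bound is $(416e\epsilon)^n<0.3^n$. Passing from the net to the sphere with the norm bound proves (10). Both inequalities extend to complex $a$ by separating real and imaginary parts.

Set $G(a)_j=\lambda\,g((Aa)_j)$, with $\lambda=1200/(\epsilon\sqrt n)$. For any $a,a'$, one sign attains the minimum in $\Delta((Aa)_j,(Aa')_j)$ for at least $2n$ indices. Equations (9) and (10) now give (1), with $C_0=14400/\epsilon$. □

The same argument gives the two-sided bound in (1) for a plain random layer $a\mapsto\lambda|Aa|$, with $A$ real of size $8n\times2n$. Theorem 3(a) uses only that bound, so it holds for typical such layers too.

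### A.2 Continuity of samplers and targets

Put $E(t,s)=I-P+\frac{1-t}{1-s}P$, which has norm at most one for $s\le t\le1$. The ODE is equivalent to
$$x_t=E(t,0)x+\int_0^tE(t,s)\,w(s,x_s)\,ds.$$
Its solution is bounded by Grönwall's inequality and extends continuously to $t=1$ by dominated convergence. Euler step $k$ is
$$x\mapsto\Big(I-\frac{P}{N-k}\Big)x+\frac1N\,w(k/N,x),$$
whose linear part also has norm at most one. In both cases, Grönwall's inequality gives
$$|S_v(x)-S_{v'}(x')|\le K\Big(|x-x'|+\sup_t|w(t,x_t)-w'(t,x_t)|\Big),$$
where $x_t$ is the trajectory of $v$ from $x$.

Thus $S_v$ is $K$-Lipschitz. The map $v\mapsto S_v$ is continuous pointwise, and hence in $L^2(\gamma_d)$ by dominated convergence. An odd field has an odd sampler.

Since $\min_\pm|r\mp r'|^2\le|r^2-r'^2|$, comparing the Gaussian latents in (2) gives
$$W_2(p_z,p_{z'})\le C_0|b|\,|z-z'|^{1/2},\qquad\operatorname{TV}(p_z,p_{z'})\le|b|\,|z-z'|^{1/2}.\tag{11}$$
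In particular, $(z,v)\mapsto W_2(q^v,p_z)$ is continuous.

## B THE TOPOLOGICAL LOWER BOUND

### B.1 Outputs near the data determine a line

Call $a\in\mathbb C^n$ a *witness* for $y\in\mathbb R^{8n}$ if $|a|\ge\sqrt n$ and $|y-G(a)|<6\sqrt n$. Let $\mathcal U$ be the open set of points that have a witness. Define
$$\mathcal M_z=G\big(\{a:|a|\ge\sqrt n,\ \Delta(a,\sqrt z\,b)\le2\sqrt n\}\big),\qquad\mathcal U_z=\{y:\operatorname{dist}(y,\mathcal M_z)<6\sqrt n\}\subseteq\mathcal U.$$

**Lemma 7.** *There is a continuous map $\ell$ from $\mathcal U=-\mathcal U$ to the real lines through the origin of $\mathbb C^n$ such that:*

*(i) $\ell(-y)=i\,\ell(y)$;*

*(ii) if $y,y'\in\mathcal U$ and $|y-y'|\le6\sqrt n$, the angle between $\ell(y)$ and $\ell(y')$ is less than $30^\circ$;*

*(iii) if $|z|=1$ and $y\in\mathcal U_z$, the angle between $\ell(y)$ and $\mathbb R\sqrt z\,b$ is less than $15^\circ$.*

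*Proof.* Let $\pi_a$ be the orthogonal projection onto $\mathbb Ra$. Let $Q(y)$ be the normalized average of $\pi_a$ against the measure
$$\big(6\sqrt n-|y-G(a)|\big)_+\,\mathbf 1_{\{|a|\ge\sqrt n\}}\,da.$$
This measure has positive mass for $y\in\mathcal U$. Its support is bounded, locally uniformly in $y$, because $|G(a)|\ge600|a|$. So $Q$ is continuous.

Suppose that, for some $a_0\ne0$,
$$\Delta(a,a_0)\le0.03\,|a_0|\quad\text{for every witness }a\text{ of }y.\tag{12}$$
The norm $\|\pi_a-\pi_{a_0}\|$ is the sine of the angle between the two lines, which is at most $\Delta(a,a_0)/|a_0|$. Hence $\|Q(y)-\pi_{a_0}\|\le0.03$. The top eigenvalue of $Q(y)$ is then at least $0.97$, and all others are at most $0.03$. A top unit eigenvector $u$ satisfies $|\pi_{a_0}u|^2\ge0.94>\cos^215^\circ$.

Fix a witness $a_0$ of $y$, and let $|y-y'|\le6\sqrt n$. Every witness $a$ of $y$ or $y'$ has $|G(a)-G(a_0)|<18\sqrt n$. By (1), condition (12) holds for both points. The top eigenline $\ell(y)$ of $Q(y)$ is therefore well defined and continuous, and (ii) follows.

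Multiplication by $i$ is orthogonal and carries the measure defining $Q(y)$ to the one defining $Q(-y)$. This gives (i).

In case (iii), some witness is within $\Delta$-distance $2\sqrt n$ of $\sqrt z\,b$. Any two witnesses are within $0.02\sqrt n$ of each other. Since $|b|=100\sqrt n$, condition (12) holds with $a_0=\sqrt z\,b$. □

### B.2 A random triangle avoids the errors

For independent $Z_0,Z_1,Z_2\sim\gamma_D$, define the spherical triangle
$$Z(s,t)=\cos s\,Z_0+\sin s\,(\cos t\,Z_1+\sin t\,Z_2),\qquad(s,t)\in[0,\pi/2]^2.$$

**Lemma 8.** *If $\psi:\mathbb R^D\to[0,1]$ is $\kappa$-Lipschitz, then, with $C_1$ absolute,*
$$\Pr\Big(\max_{s,t}\psi(Z(s,t))=1\Big)\le C_1(1+\kappa^2)\,\gamma_D(\psi>0).$$

*Proof.* Put $u=\psi\circ Z$ and $\theta=\gamma_D(\psi>0)$. Fix $(s,t)$. Then $Z(s,t)\sim\gamma_D$. Each of $\partial_sZ$ and $\partial_tZ$ is a centered Gaussian with covariance at most $I$, independent of $Z(s,t)$.

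By Rademacher's theorem, $\psi$ is almost surely differentiable at $Z(s,t)$. Its gradient vanishes on $\{\psi=0\}$ wherever it exists. Conditioning on $Z(s,t)$ gives
$$\mathbb Eu^4\le\theta,\qquad\mathbb E|\nabla u|^4\le12\kappa^4\theta.$$

Morrey's inequality $W^{1,4}\subset C^0$, rescaled to a square $J$ of side $h$, states that
$$\max_Ju^4\le C\Big(h^{-2}\int_Ju^4+h^2\int_J|\nabla u|^4\Big).$$
Tile the parameter square with $h=\pi/(2\lceil1+\kappa\rceil)$. Summing over the tiles and applying Fubini gives
$$\mathbb E\max u^4\le C(h^{-2}+h^2\kappa^4)\,\theta\le C_1(1+\kappa^2)\,\theta.$$
Markov's inequality finishes the proof. □

Let $T$ be $K$-Lipschitz, and let $F$ be its $y$-component. Call $T$ *accurate for $z$* if $W_2(T_\#\gamma_D,p_z)\le c\,\mathcal E(K)$. We take $c$ small enough that $K\le e^{cd}$ implies $K\le e^{n/12}$.

The $y$-component of the sample in (2) is within $4\sqrt n$ of $\mathcal M_z$ unless
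$$|\xi|>2\sqrt n,\qquad|\xi+\sqrt z\,b|<\sqrt n,\qquad\text{or}\qquad|y|>4\sqrt n.$$
By Anderson's inequality, a shift can only decrease the Gaussian mass of a centered ball. The Chernoff bound for $\chi_k^2$ at $\rho k$ is $(\rho e^{1-\rho})^{k/2}$. Taking $\rho=2$ or $\rho=1/2$ shows that each of the three events has probability at most $e^{-n/6}$.

For an accurate $T$, an optimal coupling and Markov's inequality then give
$$\gamma_D\big(\operatorname{dist}(F,\mathcal M_z)>5\sqrt n\big)\le3e^{-n/6}+c^2\mathcal E(K)^2/n.$$
Apply Lemma 8 with
$$\psi=\min\Big\{1,\ \big(\operatorname{dist}(F,\mathcal M_z)/\sqrt n-5\big)_+\Big\},\qquad\kappa=K/\sqrt n.$$
We have $(1+K^2/n)e^{-n/6}\le e^{-n/6}+1/n$ and $(1+K^2/n)\mathcal E(K)^2/n\le d/n+d^2/n^2$. So, for $n$ large and $c$ small, every accurate $T$ satisfies
$$\Pr\big(F(Z(s,t))\in\mathcal U_z\text{ for all }s,t\big)\ge0.9.\tag{13}$$

### B.3 An accurate generator can be oriented

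The *arc* from $x$ to $x'$ is $\alpha(t)=\cos t\,x+\sin t\,x'$, for $0\le t\le\pi/2$. Let $f$ map $\mathbb R^D$ to the unit sphere of $\mathbb C^n$. Call $(x,x')$ *consistent* if $F$ maps this arc into $\mathcal U_z$ and there is a continuous unit vector $u(t)\in\ell(F(\alpha(t)))$ running from $f(x)$ to $f(x')$. Below, $X,X'$ are independent with law $\gamma_D$.

**Lemma 9.** *If $T$ is accurate for $z$, there is a Borel $f$ such that $(X,X')$ is consistent with probability at least $0.9$. If $|z|=1$ and a root $r$ of $z$ is given, we may also require that $f(X)$ be within $15^\circ$ of $rb$ with probability at least $0.9$.*

*Proof.* Fix $x_0$ such that (13) holds conditionally on $Z_0=x_0$. Choose a unit vector $u_0\in\ell(F(x_0))$. If $F$ maps the arc from $x_0$ to $x$ into $\mathcal U_z$, define $f(x)$ by continuing $u_0$ along that arc. Such $x$ form an open set, on which $f$ is continuous. Elsewhere set $f=u_0$.

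Suppose the triangle with vertices $x_0,X,X'$ is mapped into $\mathcal U_z$. The unit sphere is a covering space of the space of lines, and the parameter square is simply connected. Hence $\ell\circ F\circ Z$ lifts to a continuous unit vector on the square, equal to $u_0$ on the side $s=0$.

The sides $t=0$ and $t=\pi/2$ are the arcs from $x_0$ to $X$ and to $X'$. Along them, the lift ends at $f(X)$ and $f(X')$. The remaining side is the arc from $X$ to $X'$, so this pair is consistent.

If $|z|=1$, choose $u_0$ within $15^\circ$ of $rb$. By Lemma 7(iii), every continuation inside $\mathcal U_z$ stays in that cap. □

### B.4 Proof of Theorem 3(b)

Suppose $T$ is odd and accurate for $0$. Take $f$ from Lemma 9, and put
$$h(x)=\langle f(x),\,i f(-x)\rangle,$$
using the real inner product.

With probability at least $0.8$, both $(X,X')$ and $(-X,-X')$ are consistent. Let $u(t)$ and $u^-(t)$ be the corresponding unit vectors. Oddness and Lemma 7(i) place $u(t)$ and $iu^-(t)$ on the same line. Their inner product is continuous and takes values in $\{\pm1\}$, so it is constant. Therefore
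$$\Pr\big(h(X)=h(X')\in\{\pm1\}\big)\ge0.8.$$

Multiplication by $i$ is skew-adjoint, so $h(-x)=-h(x)$. The values $1$ and $-1$ thus have equal probability, at most $1/2$ each. By independence, the displayed probability is at most $1/2$, a contradiction. □

### B.5 Proof of Theorem 3(a)

Suppose every $T_z$ is accurate for $z$, and let $F_z$ be its $y$-component. Choose $f_z$ by Lemma 9. For $z=e^{i\vartheta}$ with $0\le\vartheta<2\pi$, use the root $e^{i\vartheta/2}$. We need no regularity of $z\mapsto f_z$.

*Nearby parameters have a relative sign.* Choose $\rho$ with $\Pr(|X|+|X'|\le\rho)\ge0.9$. Pointwise continuity and the common Lipschitz bound make $(z,x)\mapsto F_z(x)$ jointly continuous. So there is $\delta\in(0,1/2)$ such that $|z-z'|\le\delta$ implies $|F_z-F_{z'}|\le6\sqrt n$ on the ball of radius $\rho$.

Fix such $z,z'$. With probability at least $0.7$, the pair $(X,X')$ is consistent for both parameters and its arc lies in that ball. By Lemma 7(ii), the two unit vectors along the arc have inner product of absolute value greater than $\cos30^\circ$. Its sign is therefore the same at both ends. Put
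$$\theta_\pm=\Pr\big(\pm\langle f_z(X),f_{z'}(X)\rangle>\cos30^\circ\big).$$
Then $0.7\le\theta_+^2+\theta_-^2\le\max\{\theta_+,\theta_-\}$. Hence exactly one sign $\sigma(z,z')=\sigma(z',z)$ satisfies
$$\Pr\big(\sigma(z,z')\langle f_z(X),f_{z'}(X)\rangle>\cos30^\circ\big)\ge0.7.\tag{14}$$

*Signs multiply to one around a small triangle.* Let $z_1,z_2,z_3$ be pairwise within $\delta$. The three events in (14) have a common point $x$, since their complements have total probability at most $0.9$. At that point, consecutive vectors in the list
$$f_{z_1},\quad\sigma_{12}f_{z_2},\quad\sigma_{12}\sigma_{23}f_{z_3},\quad\sigma_{12}\sigma_{23}\sigma_{31}f_{z_1}$$
make angles below $30^\circ$. The last cannot be opposite to the first, so $\sigma_{12}\sigma_{23}\sigma_{31}=1$.

Triangulate $\mathbb D$ with cells of diameter at most $\delta$ and a vertex at $1$. Multiply this identity over all cells. Each interior edge occurs twice, so the product of $\sigma$ over the boundary edges is $1$.

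*The boundary product is $-1$.* List the boundary vertices as $e^{i\vartheta_j}$, with $0=\vartheta_0<\dots<\vartheta_k<2\pi$. Put $r_j=e^{i\vartheta_j/2}$.

For $j<k$, the angle between $r_jb$ and $r_{j+1}b$ is below $30^\circ$. By Lemma 9, the corresponding vectors $f(X)$ make an angle below $60^\circ$ with probability at least $0.8$. By (14), this edge has sign $1$.

On the closing edge, $r_kb$ is within $30^\circ$ of $-r_0b$. The same argument gives sign $-1$. The boundary product is therefore $-1$, a contradiction. □

## C FROM GENERATORS TO OBJECTIVES

**Proof of Theorem 1.** Minimizers exist by compactness and lower semicontinuity.

Under (S), let $v$ minimize $R_0$. By convexity, so does $(v+v^-)/2$. This field is odd, so Theorem 3(b) applies to its sampler.

Under (C), the function $R_z^*=\min_{\mathcal V}R_z$ is continuous in $z$. Fix $\eta>0$. The open sets
$$\{z:R_z(v)<R_z^*+\eta\},\qquad v\in\mathcal V,$$
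cover $\mathbb D$. Choose a finite subcover, indexed by $v_1,\dots,v_k$, and a subordinate continuous partition of unity $\varphi_j$. Then $v(z)=\sum_j\varphi_j(z)v_j$ is continuous. Convexity gives $R_z(v(z))\le R_z^*+\eta$.

By Appendix A.2 and Theorem 3(a), some $z_\eta$ has $W_2(q^{v(z_\eta)},p_{z_\eta})>c\,\mathcal E(K)$. Let $\eta\to0$ along a sequence for which $(z_\eta,v(z_\eta))\to(z,v)$. Property (C) and lower semicontinuity show that $v$ minimizes $R_z$. Its error is at least $c\,\mathcal E(K)$ by continuity. Halving $c$ makes the inequality strict.

If $R_z$ is strictly convex, its minimizer is unique. By compactness and lower semicontinuity, every minimizing sequence converges to it. Since (6) is an open condition, the last assertion follows. □

**Sample averages and moment equations.** Under (7), each $R_z$ is continuous by dominated convergence. A maximal coupling of the two minibatches and Cauchy–Schwarz give
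$$\sup_v|R_z(v)-R_{z'}(v)|\le2\Big(\sup_z\mathbb E\sup_v|\mathcal L|^2\Big)^{1/2}\big(k\operatorname{TV}(p_z,p_{z'})\big)^{1/2}.$$
By (11), this proves (C).

If $\mathcal L$ is affine in $v$, its expectation is affine in $v$ and jointly continuous in $(z,v)$. A positive-semidefinite quadratic form in finitely many such moments is therefore a convex objective satisfying (C).

**Proof of Corollary 2.** The union $\bigcup_m\mathcal N_m$ is convex, since networks can be placed in parallel. It is also invariant under $v\mapsto v^-$. Let $\mathcal V$ be its closure.

The residual in (8) equals $w(t,X_t)-(I-P)U$, and $|w(t,x)|\le2B+L|x|$. Thus (7) holds, and (S) also holds when $W=I$.

Two distinct continuous fields differ on an open set of pairs $(t,x)$ with $t<1$. This set has positive probability, because $X_t$ has a positive density for $t<1$. Since $W$ is positive definite, $R_z$ is strictly convex.

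Take $z$ and $\eta$ from Theorem 1. By continuity, $\inf_{\mathcal N_m}R_z$ decreases to $\min_{\mathcal V}R_z$. Choose $m_0\ge32n$ so that the difference is at most $\eta/2$, and use tolerance $\eta/2$. The teacher (5) belongs to $\mathcal N_{32n}$. □

## D ATTAINMENT

### D.1 Proof of Theorem 3(c)

Let $\Pi$ project $\mathbb C^n$ onto the ball of radius $2\sqrt n$, and fix $0<\varrho\le1$. For $|z|<\varrho^2$, put $\mu=\zeta+z/(\varrho^2-|z|)$. Define
$$H_z(\xi,\zeta)=\begin{cases}\min\{1,|\mu|/\varrho\}\;G\big(\sqrt{\mu/|\mu|}\;\Pi\xi\big),&|z|<\varrho^2,\\[3pt]G\Big(\sqrt{z/|z|}\,\big(\Pi\xi+(\sqrt{|z|}-\varrho)\,b\big)\Big),&|z|\ge\varrho^2,\end{cases}$$
with value zero at $\mu=0$.

The choice of root is immaterial because $G$ is even. As $z$ approaches a point $z_*$ of the circle $|z|=\varrho^2$ from inside, $|\mu|\to\infty$ and $\mu/|\mu|\to z_*/|z_*|$. Hence $H_z$ is pointwise continuous in $z$. At $z=0$, negating $(\xi,\zeta)$ multiplies the argument of $G$ by $\pm i$, so $H_0$ is odd.

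The map $H_z$ is $C_0$-Lipschitz in $\xi$. In the first case, the cutoff is $1/\varrho$-Lipschitz in $\zeta$, and the factor $G(\cdot)$ has norm at most $2C_0\sqrt n$. A local branch of $\sqrt{\mu/|\mu|}$ has derivative of norm $1/(2|\mu|)$. It follows that $H_z$ is $3C_0\sqrt n/\varrho$-Lipschitz in $\zeta$.

Let $\omega$ be a measurable choice of the unit root in the definition. Then $\omega\xi$ is standard Gaussian and independent of $y$. Take $r=\omega\sqrt{|z|}$ in the second case, and any fixed root of $z$ in the first. Then
$$|H_z-G(\omega\xi+rb)|\le C_0\big(|\xi-\Pi\xi|+\varrho|b|+2\sqrt n\,\mathbf 1_{\{|\mu|<\varrho\}}\big),$$
where the indicator occurs only in the first case.

We have $\Pr(|\mu|<\varrho)\le\varrho^2/2$. Gaussian concentration gives $\Pr(|\xi|>2\sqrt n+s)\le e^{-n/6-s^2/2}$, so $\mathbb E|\xi-\Pi\xi|^2\le2e^{-n/6}$. Thus $T_z(x)=(0,0,y+H_z(\xi,\zeta))$ satisfies
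$$W_2\big((T_z)_\#\gamma_d,p_z\big)\le C\big(\varrho\sqrt n+e^{-n/12}\big),\qquad\operatorname{Lip}(T_z)\le5C_0\sqrt n/\varrho.\tag{15}$$

If $K\ge5C_0\sqrt n$, take $\varrho=5C_0\sqrt n/K$ and use $e^{-n/12}\le1/K$. Otherwise $T_z=0$ has error at most $C\sqrt d$, which is of order $\mathcal E(K)$. □

### D.2 Realization by flows

**Proof of Proposition 5(a).** Put $\tau=12C_0/L\le1/4$ and $\Lambda=\tau e^{L(1-3\tau)}$, so that $\Lambda\ge ce^L/L$. If $\Lambda<\sqrt n$, the choice $w=0$ already has the required error. Otherwise take $\varrho=\sqrt n/\Lambda$ in Appendix D.1.

Let $h$ equal one on $[0,1-3\tau]$, vanish on $[1-2\tau,1]$, and be linear in between. Let $k$ be the tent function on $[1-2\tau,1-\tau]$ with integral one and height $2/\tau$.

Give $w$ the $\xi$-component $h(t)\xi/(1-t)$ and the $\zeta$-component $Lh(t)\zeta$. Trajectories then satisfy $\xi_t=a_1(t)\xi$ and $\zeta_t=a_2(t)\zeta$. On the support of $k$, we have $a_1\ge1/3$ and $a_2\ge\Lambda$. Give $w$ the $y$-component
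$$k(t)\,H_z\big(\xi/a_1(t),\,\zeta/a_2(t)\big).$$
Its Lipschitz constant is at most $(2/\tau)(3C_0+3C_0)=L$. The other two components are jointly $L$-Lipschitz and vanish wherever $k\ne0$.

The resulting fields $v_z$ lie in $\mathcal V_{L,B}$ for $B$ large enough. They are continuous in $z$, and $v_0$ is odd. Their samplers are the maps $T_z$, whose error is at most $CdLe^{-L}$ by (15). Finally,
$$R_z(v)=\int_0^1\|v(t,\cdot)-v_z(t,\cdot)\|^2_{L^2(\gamma_d)}\,dt$$
is strictly convex, satisfies (C) and (S), and selects $v_z$. □

**Approximation without the skip.** Let $L\ge4C_0$ and $\tau=2C_0/L$. On $[0,\tau]$, add $G(\xi+rb)$ to $y$ with a tent profile of integral one. Then turn on the field $-LPx$ linearly over $[\tau,2\tau]$, and keep it until time one. This uses budget $L$ and a finite $B$. The $y$-marginal is exact, and the other coordinates shrink by a factor of at most $e^{4C_0}e^{-L}$. The error is at most $C\sqrt d\,e^{-L}$.

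### D.3 Proof of Proposition 5(b)

Let $T=\nabla\phi$ be the Brenier map, with $\phi$ convex. It suffices to find one $K$-Lipschitz map within the stated $L^2(\gamma_d)$-distance of $T$. If $K<Md$, the zero map works.

Otherwise, use the resolvent and the Yosida approximation
$$J=(I+\partial\phi/K)^{-1},\qquad T_K=K(I-J).$$
The map $J$ is 1-Lipschitz, $T_K$ is $K$-Lipschitz, and $T_K(x)\in\partial\phi(Jx)$. Monotonicity gives $\langle T-T_K,T_K\rangle\ge0$, so
$$|T-T_K|^2\le|T|^2-|T_K|^2.$$

For $X\sim\gamma_d$, put $\widetilde X=X+T(X)/K$. Then $J\widetilde X=X$ and $T_K(\widetilde X)=T(X)$. Since $J$ is 1-Lipschitz, the area formula bounds the density of $\widetilde X$ at $x$ by the Gaussian density at $Jx$. Hence
$$\operatorname{KL}\big(\operatorname{Law}(\widetilde X)\,\|\,\gamma_d\big)\le\tfrac12\mathbb E\big(|\widetilde X|^2-|X|^2\big)\le2Md/K.$$
Pinsker's inequality bounds the total variation by $(Md/K)^{1/2}$. A maximal coupling and Cauchy–Schwarz now give
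$$\mathbb E|T(X)-T_K(X)|^2\le\mathbb E|T_K(\widetilde X)|^2-\mathbb E|T_K(X)|^2\le M^2d\,(Md/K)^{1/4}.\qquad\square$$

## E SCOPE OF THE CLOSEST COMPARISONS

**Selection.** The distinction between reachability and selection, and the goal of excluding a whole correct set, come from Anonymous (2026). Their exclusion permits unbounded weights in two dimensions. Ours is high-dimensional and covers all convex objectives satisfying (C) or (S).

**Topology and symmetry.** Covering-space obstructions to continuous choice are classical. They give lower bounds for root finding (Smale, 1987), and related obstructions rule out continuous canonicalization (Dym et al., 2024). Those results concern exact, pointwise choices. A generator may instead use any latent representation and may err on a set of positive measure. Lemmas 8 and 9 make the obstruction survive both freedoms.

The partition-of-unity step is the selection argument of Browder (1968). Averaging a minimizer over a symmetry is standard; Chlon & Chlon (2026) give a recent treatment. Zhou et al. (2026) argue that symmetry breaking improves the expressivity of diffusion architectures. Theorem 3(b) gives a sharp separation, independent of architecture, for a group of order two.

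**Analytic tools.** Condition (10) is the strong complement property from real phase retrieval (Bandeira et al., 2014). The independence of a rotating Gaussian and its velocity is the Maurey–Pisier device (Pisier, 1986). Orienting from one well-chosen base point is the cone argument from coboundary expansion, related to the stability of covers (Dinur & Meshulam, 2022). The codimension-two tube is in the spirit of the waist inequality of Gromov (2003), which the proof does not use.
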